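# Softmax Saturation Limits the Preconditioning of Muon: Sharp Rates at Finite Prompt Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon is known to train a softmax attention head for in-context regression at a rate independent of the condition number, but only for infinite prompts, where the head is linear. We determine what happens with $L$ context tokens. Let $\kappa_S$ be the condition number of the input covariance. For fixed dimension and momentum, and annealed stepsizes with random amplitudes, the worst-case iteration complexity is $\kappa_S/\sqrt{\log L}$ up to logarithmic terms. No choice of stepsizes and momentum, however adaptive, gives a polylogarithmic iteration count unless $\log L$ is nearly of order $\kappa_S^2$. The schedule that works for infinite prompts fails to converge on a broad class of covariances. The cause is a growth of the attention logits that Muon cannot quickly reverse. Conversely, annealing the scale of the value map restores the condition-number-free rate with polynomially long prompts, with linear convergence to the exact minimizer of the finite-prompt risk.

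## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of its momentum buffer. Two things are known about its effect on attention. In theory, it can remove the dependence on the condition number (Anonymous, 2026, henceforth *the source paper*). In practice, it can make attention logits explode, to the point that large training runs add a clipping mechanism (Kimi Team, 2025). We show that both effects arise in the source paper's own model, and that the second limits the first.

### 1.1 The Muon algorithm and prior theory

Starting from $Q_0=B_{-1}=0$, Muon runs

$$B_t=\mu B_{t-1}+\nabla f(Q_t),\qquad Q_{t+1}=Q_t-\eta_t\,\mathsf{msign}(B_t). \tag{1}$$

Every buffer below is symmetric, and $\mathsf{msign}$ replaces its eigenvalues by their signs. We set $\mathsf{sign}(0)=1$, so the update direction is always orthogonal. The source paper sets $\mathsf{sign}(0)=0$. The two conventions give the same run as long as the buffers are invertible.

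For inputs with covariance $S$ and an infinite prompt, the risk of a softmax head is the quadratic

$$f_\infty(Q)=\tfrac12\operatorname{tr}\big((SQ-I)S(SQ-I)^\top\big).$$

Its Hessian has condition number $\kappa_S^3$. Theorem 3 of the source paper proves $\|Q_t-S^{-1}\|\le\rho^t\|S^{-1}\|$ for the schedule

$$\eta_t=\tfrac12C_t(\rho-\mu)\|S^{-1}\|\rho^t,\qquad C_t\overset{\rm iid}\sim\mathsf{Unif}[1,2],\qquad \tfrac{2+\mu}3\le\rho<1. \tag{2}$$

Its Appendix H leaves finite prompts open. For gradient flow, Boursier & Boyer (2026) transfer infinite-prompt guarantees to sufficiently long prompts. Their result does not apply to Muon.

### 1.2 This paper: preconditioning with finitely many tokens

A head with $L$ tokens and value scale $v$ is linear only for scores up to about $\ell=v\sqrt{2\log L}$. We show that the ratio $\kappa_S/\ell$ governs Muon.

- *The finite-prompt rate.* Muon converges to the global minimizer in about $\kappa_S/\ell$ iterations (Theorem 1). This is optimal up to logarithms among annealed schedules with the amplitudes in (2) (Theorem 3). Thus Muon pays the cube root of the Hessian condition number.
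- *Exponentially long prompts are necessary.* Schedule (2) fails on a broad class of covariances (Theorem 2). A polynomial lower bound holds for every stepsize sequence and every momentum sequence (Theorem 4).
- *A remedy.* Annealing the value scale gives a rate independent of the condition number, the dimension and the prompt length (Theorem 1).

| prompt | schedule | bound | iterations | result |
|---|---|---|---|---|
| infinite | (2) | upper | $\log\frac1\varepsilon$ | source paper |
| finite | (2) | lower | does not converge | Theorem 2 |
| finite | annealed, random amplitudes | lower | $\kappa_S/(\ell\log\kappa_S)$ | Theorem 3 |
| finite | annealed, random amplitudes | upper | $\kappa_S\sqrt{\log\kappa_S}/\ell+\log\frac1\varepsilon$ | Theorem 1 |
| finite | any stepsizes and momenta | lower | $(\kappa_S/\ell)^{1/4}$ | Theorem 4 |
| finite | annealed value scale | upper | $\log\frac1\varepsilon$ | Theorem 1 |

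Table 1: Orders for fixed dimension, fixed momentum (except in Theorem 4) and $\ell\le c\kappa_S$, under the conditions and error measures of the cited theorems.

Appendix A discusses further related work and credits the techniques we borrow.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. Throughout, $d\ge2$.

## 2 Main results

### 2.1 In-context learning with finite-prompt softmax attention

Draw $w\sim\mathcal N(0,I_d)$ and $x_1,\dots,x_L,x_{\rm q}\sim\mathcal N(0,S)$ independently. The head with *gain* $v\ge1$ has prediction and risk

$$\widehat y=v\,\frac{\sum_i e^{x_i^\top Qx_{\rm q}/v}\,w^\top x_i}{\sum_i e^{x_i^\top Qx_{\rm q}/v}},\qquad f_{L,v}(Q)=\tfrac12\mathbb E\big(\widehat y-w^\top x_{\rm q}\big)^2. \tag{3}$$

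The case $v=1$ is exactly the finite-prompt model of the source paper. Every gain has the same infinite-prompt risk $f_\infty$.

By rotating and rescaling, we take $S=\mathsf{diag}(\lambda_1,\dots,\lambda_d)$ with $1=\lambda_1\ge\dots\ge\lambda_d=1/\kappa_S$. Put

$$A=S^{1/2}QS^{1/2},\qquad \ell=v\sqrt{2\log L},\qquad \mathsf{err}(Q)=\frac{\|Q-S^{-1}\|}{\|S^{-1}\|}\le\|A-I\|.$$

The matrix $A$ sets the size of the logits. Lemma 3 shows that $\|A-I\|>1/4$ forces $f_{L,v}(Q)>1/(2000\kappa_S)$. Each lower bound below is therefore also a lower bound on the risk.

### 2.2 Convergence guarantees for Muon

We allow training to start from a larger gain $v_0\ge v$. The choice $v_0=v$ is plain Muon on $f_{L,v}$.

**Theorem 1.** *Let $\mu\in[0,1)$ and $v_0\ge v\ge1$, and put*

$$N=\frac{10\,d\,\kappa_Sv_0}{1-\mu},\qquad \alpha=c\sqrt{\frac{\log L}{d+\log N}},\qquad R=\min\{\alpha v_0,\kappa_S\}.$$

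*Suppose $L\ge N^C$ and $\alpha v\ge1$.*

*(a) The risk $f_{L,v}$ has a unique global minimizer $Q^\star$. It satisfies $\|A^\star-I\|\le N^{-9}$ and $f_{L,v}(Q^\star)\le N^{-10}$.*

*(b) Put $\rho=(7+\mu)/8$, $h_0=(1-\mu)R$, $T_0=\lceil2\kappa_S/h_0\rceil$ and $h_t=h_0\rho^{(t-T_0)_+}$. Run (1) with any $\eta_t\in[h_t,2h_t]$, using the gain $v_t=\max\{v,v_0h_t/h_0\}$ at step $t$. Then*

$$\|Q_t-Q^\star\|\le8R\,\rho^{\,t-T_0}\qquad\text{for all }t\ge T_0.$$

Prompts of length polynomial in $N$ meet both hypotheses if $d$ is bounded or $v\ge\sqrt d$. For plain Muon, relative operator error $\varepsilon$ is reached after

$$O\!\left(\frac1{1-\mu}\Big[\frac{\kappa_S\sqrt{d+\log N}}{\ell}+1+\log\frac1\varepsilon\Big]\right) \tag{4}$$

iterations. With $v_0=v\kappa_S$ we have $R=\kappa_S$, and the count falls to $O\big((1+\log\frac1\varepsilon)/(1-\mu)\big)$. The gain returns to $v$ after $O((1+\log\kappa_S)/(1-\mu))$ steps.

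### 2.3 Lower bounds at a fixed gain

We first examine the infinite-prompt schedule.

**Theorem 2.** *Run (1) on $f_{L,v}$ with schedule (2). There is $c_\rho>0$, depending only on $\rho$, with the following property. Suppose that $(\operatorname{tr}S)^2\le c_\rho\sqrt{\log L}$, that $\ell\le c_\rho\kappa_S$, and that some eigenvalue satisfies $4\lambda_d\le\lambda_j\le c_\rho/\operatorname{tr}S$. Then, with probability at least $0.9$,*

$$\inf_{t\ge0}\mathsf{err}(Q_t)\ge\tfrac38\qquad\text{and}\qquad\lim_{t\to\infty}\|A_t\|\ge0.9\,\lambda_j\kappa_S.$$

For example, take $v=1$ and $\lambda_i=i^{-2}$ with $d$ large. For fixed $\rho$, failure occurs at every prompt length from a constant up to $\exp(\Theta(d^4))$. The final $\|A_t\|$ is at least of order $d^2$, whereas the target has norm one.

Retuning the annealing cannot remove the first term of (4).

**Theorem 3.** *Let $L,\kappa_S\ge C$, $\mu\in[0,1)$ and $S=\mathsf{diag}(1,4/\kappa_S,1/\kappa_S)$. Let $\eta_t=C_th_t$, where $(h_t)$ is any positive nonincreasing deterministic sequence and $C_t\overset{\rm iid}\sim\mathsf{Unif}[1,2]$. If $\mathsf{err}(Q_T)\le1/4$ with probability at least $1/2$, then*

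$$T\ge\frac{c\,(1-\mu)\,\kappa_S}{\ell\log\kappa_S}.$$

The last theorem places no restriction on the stepsizes. It covers warm-up, restarts, line search and schedules chosen with full knowledge of $S$.

**Theorem 4.** *Let $L\ge C$ and $\mu\in[0,1]$. Let $K\ge1$ satisfy*

$$K^3\min\{K,(1-\mu)^{-1}\}\le\kappa_S/\ell,$$

*and take $S=\mathsf{diag}(1,K^{-1},K^{-1},K^{-1},\kappa_S^{-1})$. Run (1) with arbitrary stepsizes $\eta_t\ge0$ and arbitrary momenta $\mu_t\in[0,\mu]$. At every time $T\le cK$,*

$$\text{either}\quad[A_T]_{55}<\tfrac34\qquad\text{or}\quad\|A_T\|\ge K\ell.$$

*In particular, reaching $\|A-I\|\le1/4$ takes $\Omega((\kappa_S/\ell)^{1/4})$ iterations in the worst case. For fixed $\mu<1$, the exponent improves to $1/3$.*

So a fast run either underfits the weakest direction or saturates the head. In the second case the squared attention weights have expected sum $1-O(K^{-1}\log K)$, by (7) below. Almost all attention then falls on one token.

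**Corollary 1.** *Fix $d=5$, $v=1$ and $\mu<1$, and let $L,\kappa_S$ be large. If Muon can reach $\|A-I\|\le1/4$ within $T$ iterations on every covariance with condition number $\kappa_S$, then $\log L\ge c\kappa_S^2/T^8$. Conversely, $T=O(\log\kappa_S)$ suffices when $\log L\ge\kappa_S^2$.*

*Proof.* The first claim is trivial if $\ell>\kappa_S$. Otherwise apply Theorem 4 with $K=(\kappa_S/\ell)^{1/4}$. For the second, apply Theorem 1 with $v_0=1$ and use $\|A_t-A^\star\|\le\|Q_t-Q^\star\|$. ∎

### 2.4 Intuition

The iterates stay diagonal, $Q=\mathsf{diag}(\theta)$, and Lemma 2 gives the exact gradient

$$[\nabla f_{L,v}(Q)]_{jj}=\lambda_j^2(\nu_j\theta_j-\beta_j),\qquad\beta_j>0. \tag{5}$$

For infinite prompts, $\nu_j=\lambda_j$ and $\beta_j=1$, so each coordinate performs its own binary search for $1/\lambda_j$.

**Saturation reverses the curvature.** Muon moves all coordinates equally far. The steps of order $\kappa_S$ needed by the weakest coordinate therefore push the strongest far outside the linear range. The mean output of the head is then a vector of length about $\ell$ along the top eigenvector, where errors are most expensive. Tilting it toward a weak direction lowers the risk, so $\nu_j$ becomes negative. The factor $\lambda_j^2$ makes this force tiny. Muon discards that factor and drives $\theta_j$ outward at full speed, past its target.

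**The growth is hard to undo.** A saturated head is almost invariant under rescaling $Q$, so its gradient is almost orthogonal to $Q$. When one dominant coordinate shrinks, another therefore grows by the same amount. Lemma 5 makes this obstruction survive momentum.

**A larger gain widens the linear range.** Keeping the gain proportional to the stepsize holds the whole trajectory inside that range.

## 3 Discussion

Equal steps in all spectral directions are the source of Muon's preconditioning. In softmax attention, the strongest input direction also caps those steps. A polynomial advantage remains. Under Theorem 1 the Hessian at $Q^\star$ has condition number of order $\kappa_S^3$, so the local time scales of constant-step gradient descent and heavy ball are $\kappa_S^3$ and $\kappa_S^{3/2}$. Muon needs about $\kappa_S$ steps. The exponential advantage requires a wider linear range, and the value scale supplies it much more cheaply than the prompt length does.

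We have not determined the optimal exponent for unrestricted schedules. For fixed momentum it lies between $1/3$ and $1$. Our results concern population gradients, exact polar factors, a merged query–key matrix and a prescribed value scale, without weight decay. The constants are not optimized, and we have not tested gain annealing empirically.

## A Additional related work

Ma et al. (2026) prove condition-number-free rates for momentum-free Muon on matrix factorization and linear attention. Known obstructions for Muon include constant stepsizes on quadratics (Gonon et al., 2026) and nonsmooth convex objectives (Parshakova et al., 2026). Our lower bounds concern a smooth objective and perfectly aligned iterates.

Chen et al. (2024) analyze gradient flow for finite-prompt softmax attention with isotropic inputs. Like them, we use rotation invariance and Gaussian integration by parts. Goel et al. (2026) study a preconditioned gradient method for softmax attention. It is known that small logits with large values make attention nearly linear (see, for example, He et al., 2025), and gain annealing builds on that fact.

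Saturation at logits of order $\sqrt{\log L}$ is the freezing transition of the random energy model (Derrida, 1981). Giorlandino & Goldt (2025) connect it to entropy collapse (Zhai et al., 2023) at initialization. For Muon, Li (2026) relates logit growth to strong input directions, Somasundaram et al. (2026) bound the change of attention under an update, and arXiv:2612.46356 studies maximum logits in a token-matching model. We know of no earlier iteration lower bound for Muon derived from saturation.

Norm growth under scale invariance is classical for gradient descent (Arora et al., 2019), and Theorem 4 develops an analogue for signed momentum. The tracking step in Appendix C adapts Lemma 24 of the source paper. The variance bound in Lemma 1 is a standard convexity argument from spin glass theory.

## B The finite-prompt risk

We use three standard facts (Boucheron et al., 2013). A $\Lambda$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le\Lambda^2$ and $\mathbb Ee^{u(F-\mathbb EF)}\le e^{u^2\Lambda^2/2}$. Two nonincreasing functions of one real random variable are nonnegatively correlated, which we call *association*.

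Assume $L\ge C$ and put $\ell_0=\sqrt{2\log L}$. For independent standard Gaussians $\xi_1,\dots,\xi_L$ and $\tau>0$, let $\pi_i\propto e^{\tau\xi_i}$ be the softmax weights. Define

$$m=\sum_i\pi_i\xi_i,\qquad\Pi_k=\sum_i\pi_i^k,\qquad Y(\tau)=\mathbb E\Pi_2,\qquad M(\tau)=\mathbb Em,\qquad G(\tau)=\mathbb Em^2-Y(\tau).$$

**Lemma 1.** *For every $\tau>0$:*

1. *$M=\tau(1-Y)$, $\;1-7Y\le G/\tau^2\le1$, and $0\le Y'\le\min\{2\tau Y,\ell_0/\tau^2\}$. If $\tau\le\ell_0/4$, then $Y\le L^{-3/4}$.*
2. *$0\le M'\le1$ and $|G'|\le C\ell_0$. If $\tau\ge2\ell_0$, then $M'\le C/\tau^2$ and $|G'|\le C\ell_0/\tau^2$.*
3. *$M\asymp\min\{\tau,\ell_0\}$ and $|G-M^2|\le CM^2/\ell_0$.*

*Proof.* (1) Gaussian integration by parts with $\partial_{\xi_i}\pi_k=\tau\pi_k(\delta_{ik}-\pi_i)$ gives

$$M=\tau\,\mathbb E[1-\Pi_2],\qquad G=\tau^2\,\mathbb E[1-\Pi_2-6(\Pi_3-\Pi_2^2)],\qquad Y'=2\tau\,\mathbb E[\Pi_2-4\Pi_3+3\Pi_2^2].$$

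Since $\Pi_2^2\le\Pi_3\le\Pi_2$, we get the bounds on $G$ and $Y'\le2\tau Y$.

Next, $m'=\operatorname{Var}_\pi(\xi)\ge0$, so $M'\ge0$ and $(\log\Pi_2)'=2(m(2\tau)-m(\tau))\ge0$. Also $M\le\mathbb E\max_i\xi_i\le\ell_0$, so

$$Y'=(M-\tau M')/\tau^2\le\ell_0/\tau^2. \tag{6}$$

With $\bar\xi$ the sample mean, $\sum_ie^{\tau\xi_i}\ge Le^{\tau\bar\xi}$. Hence $Y\le L^{-1}\mathbb Ee^{2\tau(\xi_1-\bar\xi)}\le e^{2\tau^2}/L$, which gives the last claim.

(2) We have $M'=1-Y-\tau Y'\le1$ and $G'=2\mathbb E[mm']-Y'$. Put $\xi^*=\max_i|\xi_i|$. Then $|m|\le\xi^*$ and $m'\le\xi^{*2}$, so

$$\mathbb E|mm'|\le2\ell_0M'+\mathbb E[\xi^{*3};\xi^*>2\ell_0]\le C\ell_0.$$

Now let $\tau\ge2\ell_0$ and $\Delta_i=\max_k\xi_k-\xi_i$. Shifting $\xi_i$ by $u\ge0$ and summing over $i$ gives

$$\mathbb E\,\#\{i:\Delta_i\le u\}=\mathbb Ee^{u\max_i\xi_i-u^2/2}\le e^{u\ell_0}.$$

Because $\pi_i\le e^{-\tau\Delta_i}$ and $(m')^2\le\sum_i\pi_i\Delta_i^4$, it follows that

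$$\mathbb E(m')^2\le\int_0^\infty\tau u^4e^{-\tau u}e^{u\ell_0}\,du\le C/\tau^4.$$

Cauchy–Schwarz and $\mathbb Em^2\le C\ell_0^2$ finish (2).

(3) For $\tau\le\ell_0/4$, both claims follow from (1). For larger $\tau$, monotonicity gives $M\asymp\ell_0$. Since $G-M^2=\operatorname{Var}m-Y$, it remains to show $\operatorname{Var}m\le C\ell_0$.

The function $F(\tau)=\log\sum_ie^{\tau\xi_i}$ is convex, with $F'=m$ and $\operatorname{Var}F(\tau)\le\tau^2$. So $m$ lies between the left and right difference quotients of $F$ with increment $\sqrt{\ell_0}$. For $\ell_0/4\le\tau\le2\ell_0$, these quotients have standard deviation at most $C\sqrt{\ell_0}$. Their means are within $\sqrt{\ell_0}$ of $M$, because $M'\le1$. This proves the bound on that range. For $\tau\ge2\ell_0$, the estimate on $\mathbb E(m')^2$ gives $\|m(\tau)-m(2\ell_0)\|_{L^2}\le C$. ∎

Define

$$\phi(r)=1-Y(r/v),\qquad\psi(r)=\frac{v^2G(r/v)}{r^2},\qquad\chi(r)=-\frac{\phi'(r)}r,\qquad\bar\psi(r)=\frac{\ell^2}{\ell^2+r^2}.$$

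Lemma 1 and (6) give

$$\phi^2\asymp\bar\psi,\qquad|\psi-\phi^2|\le\frac{C\bar\psi}{\ell_0},\qquad0\le\chi\le\frac{C\ell}{(\ell^2+r^2)^{3/2}},\qquad\chi\ge\frac{c\ell}{r^3}\ \text{ for }r\ge2\ell. \tag{7}$$

From now on, $q=S^{-1/2}x_{\rm q}\sim\mathcal N(0,I)$, $b=Aq$ and $r=\|b\|$.

**Lemma 2.** *For every $Q$,*

$$2f_{L,v}(Q)=\operatorname{tr}S+\mathbb E\big[v^2(1-\phi)\operatorname{tr}S+\psi\,b^\top Sb-2\phi\,b^\top Sq\big]. \tag{8}$$

*If $Q=\mathsf{diag}(\theta)$, the gradient is diagonal and is given by (5), where*

$$\beta_j=\mathbb E[q_j^2\phi],\qquad\nu_j=\tfrac12\mathbb E\Big[q_j^2\Big\{\psi\,(q^\top Sq-\operatorname{tr}S)+\chi\,(v^2\operatorname{tr}S+2b^\top Sq)\Big\}\Big]. \tag{9}$$

*Proof.* Let $z_i=S^{-1/2}x_i$. The logits are $z_i^\top b/v$. Let $\hat z$ be $v$ times the softmax average of the $z_i$. Averaging over $w$ gives $2f_{L,v}=\mathbb E(\hat z-q)^\top S(\hat z-q)$.

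Given $q$, the weights depend only on the components of the $z_i$ along $b$. Therefore

$$\mathbb E[\hat z\mid q]=\phi b,\qquad\mathbb E[\hat z\hat z^\top\mid q]=v^2(1-\phi)I+\psi\,bb^\top,$$

which proves (8).

The risk is invariant under conjugation of $Q$ by diagonal sign matrices. Its gradient at a diagonal matrix is therefore diagonal. Put $a_j=\lambda_j\theta_j$ and differentiate (8) using $\partial r/\partial a_j=a_jq_j^2/r$. The term containing $\psi'$ is $a_j$ times

$$\mathbb E\Big[q_j^2\frac{\psi'}r\,b^\top Sb\Big]=\mathbb E\big[q_j^2\,(Sq)^\top\nabla_q\psi\big]=\mathbb E\big[q_j^2\psi\,(q^\top Sq-\operatorname{tr}S-2\lambda_j)\big].$$

Collecting terms gives $\partial f_{L,v}/\partial a_j=a_j\nu_j-\lambda_j\beta_j$, which is (5). ∎

Thus Muon is signed momentum on $\theta$, and each coordinate moves by exactly $\pm\eta_t$. Multiplying a gradient coordinate by a fixed positive number does not change the run.

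**Lemma 3.** *If $f_{L,v}(Q)\le1/(2000\kappa_S)$, then $\|A-I\|\le1/4$.*

*Proof.* Given $q$, the total variance of $\hat z$ orthogonal to $b$ is at least $1-\phi$. Hence

$$\mathbb E\big[\|\phi b-q\|^2+1-\phi\big]\le2\kappa_Sf_{L,v}(Q)\le10^{-3}.$$

Fix a unit vector $e$. With probability at least $0.85$, the bracket is at most $0.01$ and $|e^\top q|\le2$. On this event, the identity $\phi(b-q)=(\phi b-q)+(1-\phi)q$ gives $|e^\top(A-I)q|<1/4$. A centered Gaussian with this property has standard deviation at most $1/4$. ∎

## C Convergence to the finite-prompt minimizer (proof of Theorem 1)

**The linear range.** Let $v'\in[v,v_0]$ and suppose

$$\|A\|\le12\min\{\alpha v',\kappa_S\}. \tag{10}$$

Then $Y(r/v')\le L^{-3/4}$ unless $\|q\|>\ell_0/(48\alpha)$. By the Gaussian tail bound, taking $c$ small and $C$ large in the theorem makes $\mathbb EY(r/v')$ smaller than any prescribed fixed power of $1/N$. Each error below is at most $\mathbb E[Y\cdot N^k(1+\|q\|)^k]$ for a universal $k$. By Cauchy–Schwarz, we may take each to be at most $N^{-10}$.

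At gain $v'$ we have $1-\phi=Y$, $|\psi-1|\le7Y$ and $v'^2\chi\le2Y$. So for diagonal $A$ satisfying (10), formula (9) gives

$$g_j:=\frac{\nu_j\theta_j-\beta_j}{\lambda_j},\qquad\big|g_j-(\theta_j-1/\lambda_j)\big|\le N^{-10}. \tag{11}$$

**The minimizer.** The ball $\|A-I\|\le1/4$ satisfies (10) with $v'=v$. On this ball, (8) gives

$$\mathcal D(A):=f_{L,v}-f_\infty=\tfrac12\,\mathbb E_{b\sim\mathcal N(0,AA^\top)}\big[v^2Y\operatorname{tr}S+(\psi-1)b^\top Sb+2Y\,b^\top SA^{-1}b\big].$$

Derivatives in $A$ fall only on the Gaussian density and on $A^{-1}$. Hence $\mathcal D$, its gradient and its Hessian are all bounded by $N^{-10}$ in Frobenius geometry.

Since $f_\infty=\frac12\|S^{1/2}(A-I)\|_{\rm F}^2$, the risk is $1/(2\kappa_S)$-strongly convex in $A$ on the ball. Its value at $A=I$ is at most $N^{-10}$, and Lemma 3 shows that it is larger everywhere outside the ball. So the global minimizer exists and is unique. It is diagonal by sign symmetry, and $\|A^\star-I\|_{\rm F}\le2\kappa_SN^{-10}\le N^{-9}$. This proves (a).

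Write $e=\theta-\theta^\star$. Under (10), estimate (11) gives $|g_j-e_j|\le N^{-7}$. If also $v'=v$ and $\|e\|_\infty\le1/5$, the Hessian bound and stationarity of $A^\star$ give

$$|g_j-e_j|\le\kappa_S^2\sqrt d\,N^{-10}\|e\|_\infty\le N^{-7}\|e\|_\infty. \tag{12}$$

**Tracking.** We prove by induction that

$$|e_{j,t}|\le\max\Big\{\frac2{\lambda_j}-th_0,\ \frac{8h_t}{1-\mu}\Big\}\qquad\text{for all }j. \tag{13}$$

This holds at $t=0$. Assume it through time $t$. Then $\|A_t\|\le4+8Rh_t/h_0$, so (10) holds with $v'=v_t$.

We claim that $|g_{j,t}-e_{j,t}|\le h_t$. This is immediate if $h_t\ge N^{-7}$. Otherwise $t>T_0$, $v_t=v$ and $\|e_t\|_\infty\le Nh_t\le1/5$, so (12) applies. The same claim holds at all earlier times.

Drop the index $j$. Up to a positive factor, the buffer is $\bar g=\mathbb Eg_{t-J}$, where $\mathbb P(J=k)\propto\mu^k$ on $\{0,\dots,t\}$. Using $h_{t-k}\le\rho^{-k}h_t$ and $\mathbb P(J\ge k)\le\mu^k$, we obtain

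$$|\bar g-e_t|\le h_t\,\mathbb E\Big[1+3\sum_{k=1}^J\rho^{-k}\Big]\le h_t\Big(1+\frac{3\mu}{\rho-\mu}\Big)\le\frac{4h_t}{1-\mu}.$$

If $|e_t|>4h_t/(1-\mu)$, the buffer has the sign of $e_t$, and $|e_{t+1}|\le|e_t|-h_t$. Otherwise $|e_{t+1}|\le6h_t/(1-\mu)$. Both cases preserve (13), because $8/(1-\mu)-1=8\rho/(1-\mu)$ and $6\le8\rho$. Here we use that $h_t=h_0$ before $T_0$, and that the first entry of the maximum is nonpositive afterwards. For $t\ge T_0$, (13) is statement (b). ∎

## D Lower bounds for annealed schedules (proofs of Theorems 2 and 3)

Let $A=\mathsf{diag}(a)$ and $j\ge2$. Put $W_j=\mathbb E[q_j^2\bar\psi]$ and $\Omega^2=\ell^2+\sum_{i\ge2}a_i^2$.

**Lemma 4 (Negative curvature).** *We always have $|\nu_j|\le CW_j\operatorname{tr}S$. If $|a_1|\ge\ell$, then*

$$\nu_j\le-W_j\Big(\frac{c\,a_1^2}{\|a\|^2}-C\lambda_j-\frac{C\operatorname{tr}S}{\ell_0}\Big).$$

*Proof.* Both $\bar\psi$ and $\phi^2$ are nonincreasing in each $q_i^2$. Association gives $\mathbb E[q_j^2q_i^2\bar\psi]\le3W_j$ for all $i$, and $\mathbb E[q_j^2\phi^2(q_i^2-1)]\le0$ for $i\ne j$.

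By (7), both $v^2\chi$ and $r\chi$ are at most $C\bar\psi/\ell_0$. Also $|b^\top Sq|\le r\sum_i\lambda_i|q_i|$. These facts prove the first claim. They also show that deleting the $\chi$ terms in (9) and replacing $\psi$ by $\phi^2$ costs at most $CW_j\operatorname{tr}S/\ell_0$.

What remains is $\frac12\sum_i\lambda_i\mathbb E[q_j^2\phi^2(q_i^2-1)]$. The term $i=j$ is at most $C\lambda_jW_j$, and the others are nonpositive. Integration by parts turns the term $i=1$ into $-\mathbb E[q_j^2a_1^2q_1^2\phi\chi]$.

Condition on $q_2,\dots,q_d$. Put $s^2=\ell^2+\sum_{i\ge2}a_i^2q_i^2$ and $n=\min\{s,|a_1|\}\ge\ell$. Direct integration gives $\mathbb E_{q_1}\bar\psi\le C\ell^2n/(|a_1|s^2)$. The event $2n\le|a_1q_1|\le3n$ has probability at least $cn/|a_1|$, and on it $2\ell\le r\le4s$. So (7) gives

$$\mathbb E_{q_1}[a_1^2q_1^2\phi\chi]\ge\frac{c\,\ell^2n^3}{|a_1|s^4}\ge\frac{c\,a_1^2}{a_1^2+s^2}\;\mathbb E_{q_1}\bar\psi.$$

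Both factors on the right decrease with $s$. Apply association and Jensen's inequality under the law weighted by $q_j^2$. This gives

$$\mathbb E[q_j^2a_1^2q_1^2\phi\chi]\ge\frac{cW_ja_1^2}{a_1^2+3\Omega^2}\ge\frac{cW_ja_1^2}{\|a\|^2}.\qquad∎$$

The next lemma handles stale momentum.

**Lemma 5 (Monotone weights).** *Suppose that, coordinatewise, $p_t=\mu_tp_{t-1}+g_t$ and $\theta_{t+1}=\theta_t-\eta_t\,\mathsf{sign}(p_t)$, with $\mu_t,\eta_t\ge0$. For nondecreasing functions $\omega_j$, put*

$$V_t=\sum_j\omega_j(\theta_{j,t})\,p_{j,t},\qquad\Gamma_t=\sum_j\omega_j(\theta_{j,t})\,g_{j,t}.$$

*Then $V_t\le\mu_tV_{t-1}+\Gamma_t$.*

*Proof.* Each coordinate moves against its buffer, so $\big(\omega_j(\theta_{j,t})-\omega_j(\theta_{j,t-1})\big)p_{j,t-1}\le0$. ∎

### D.1 Proof of Theorem 2

Write $\eta_t=C_th_t$ and $H=\sum_th_t$, so that $h_t=(1-\rho)H\rho^t$. Since $\rho-\mu\ge2(1-\rho)$, we have $H\ge\kappa_S$. Every coordinate stays within $2H$ of zero, so $\|a_t\|^2\le4H^2\operatorname{tr}S$.

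Choose the least $n$ with $\rho^n\le1/30$, and put $\delta=(1-\rho)\rho^n/(20n)$. The direction of a step is fixed before its amplitude is drawn. Hence

$$\mathbb P(|\theta_{1,t}|<\delta H)\le\frac{2\delta H}{h_{t-1}}\le\frac1{10n}\qquad\text{for }1\le t<n.$$

With probability at least $0.9$, none of these events occurs. At all these times we then have $|a_1|\ge\delta\kappa_S$ and $a_1^2/\|a\|^2\ge\delta^2/(4\operatorname{tr}S)$. For small $c_\rho$, Lemma 4 gives $\nu_j,\nu_d\le0$.

By (5) and induction, both gradient coordinates are negative at times $0,\dots,n-1$. Thus $\theta_{j,t}=\theta_{d,t}=\sum_{s<t}\eta_s$ for $t\le n$. Their targets differ by at least $3\kappa_S/4$, so $\mathsf{err}(Q_t)\ge3/8$ up to time $n$.

The later steps have total length at most $2\rho^nH$. So for $t\ge n$ we have $\theta_{j,t}\ge(1-3\rho^n)H\ge0.9\kappa_S$. This gives both conclusions. ∎

### D.2 Proof of Theorem 3

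We may assume $T\le\kappa_S$. Put

$$H=\sum_{t<T}\eta_t,\qquad P=\kappa_S+2\sum_{t<T}h_t,\qquad\delta=\frac{6\ell P}{\kappa_S},\qquad\delta'=C_1\delta\log\kappa_S,$$

where $C_1$ is a large constant. Up to time $T$, every $|\theta_{i,t}|$ is at most $P$, and so $\Omega\le\delta$. Call a time $t\ge1$ *quiet* if $|\theta_{1,t}|\le\delta$.

Apply Lemma 5 to the second coordinate, with $g=\nu_2\theta_2-\beta_2$ and $\omega(\theta)=\mathsf{sign}(\theta)\mathbf 1\{|\theta|>\delta'\}$. If $|\theta_2|\le\delta'$, then $\Gamma_t=0$.

Suppose instead that $|\theta_2|>\delta'$, so that $|a_2|\ge P/\kappa_S^2$. From $W_2\le\ell^2/a_2^2$ and $\beta_2\le C\ell/|a_2|$, we get

$$\Gamma_t\le C\ell^2\kappa_S^3/P.$$

If, in addition, $t$ is not quiet, then $|a_1|\ge\Omega$. Restricting the expectation to $|a_1q_1|\le\Omega$ gives $W_2\ge c\ell^2/(\Omega|a_1|)$. Lemma 4 then bounds $\nu_2$, and integrating $\phi\le C\ell/r$ over $q_1$ bounds $\beta_2$:

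$$\nu_2\le-\frac{c\ell^2}{\delta|a_1|},\qquad\beta_2\le\frac{C\ell}{|a_1|}\log\Big(e+\Big|\frac{a_1}{a_2}\Big|\Big)\le\frac{C\ell\log\kappa_S}{|a_1|}.$$

For large $C_1$, these bounds give $\Gamma_t\le-\ell^2/P$.

Let $n=\lceil C\log\kappa_S/(1-\mu)\rceil$. If $|\theta_{2,t}|>\delta'$ and no time in $(t-n,t]$ is quiet, Lemma 5 gives

$$V_t\le-\frac{\ell^2}P+\frac{CT\mu^n\ell^2\kappa_S^3}P<0.$$

Such a step increases $|\theta_2|$ by $\eta_t$. A step from $|\theta_2|\le\delta'$ increases it by at least $\eta_t-2\delta'$. Since $h_t$ is nonincreasing,

$$0\le H-|\theta_{2,T}|\le2T\delta'+4n\sum_{t<T\text{ quiet}}h_{t-1}.$$

Time $t$ is quiet with probability at most $2\delta/h_{t-1}$. So the right side has expectation at most $CnT\delta$.

If $\mathsf{err}(Q_T)\le1/4$, then $H\ge\theta_{3,T}\ge3\kappa_S/4$ and $|\theta_{2,T}|\le\kappa_S/2$. As $P\le\kappa_S+2H$, this implies $H-|\theta_{2,T}|\ge H/3\ge P/10$. Markov's inequality gives $1/2\le CnT\ell/\kappa_S$. ∎

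## E The lower bound for arbitrary schedules (proof of Theorem 4)

The three middle coordinates remain equal by symmetry. We index the three blocks by $1,2,3$, so that

$$(a_1,a_2,a_3)=(\theta_1,\theta_2/K,\theta_3/\kappa_S),\qquad q=(q_1,q_2,q_3),\quad q_2\in\mathbb R^3.$$

The derivatives $g_i=\partial f_{L,v}/\partial a_i$ are fixed positive multiples of the gradient entries. We may assume $1\le T\le c_0K$ for a small constant $c_0$. In particular, $K$ is large.

### E.1 Comparison with hard attention

**Lemma 6.** *There are functions $F_\pm$ and numbers $s_\pm\asymp1/\ell$ with the following properties. For $a_2\ne0$, write $\sigma=\mathsf{sign}(a_2)$ and $s=a_1/|a_2|$.*

*(i) We have*

$$\Big|g_1-\frac{F'_\sigma(s)}{|a_2|}\Big|+\Big|\sigma g_2+\frac{sF'_\sigma(s)}{|a_2|}\Big|\le\frac{C\ell^2(\ell+|a_3|)}{|a_2|\max\{|a_1|,|a_2|\}}.$$

*(ii) For $|s|\le K^2$, we have $(s-s_\sigma)F_\sigma'(s)\ge0$. If also $|s|\ge1$, then $sF'_\sigma(s)\ge c\ell^2/|s|$.*

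*(iii) Whenever $a_1\ne0$, we have $|g_1|\le C\ell^2(\ell+|a_2|+|a_3|)^{1/2}|a_1|^{-3/2}$.*

*Proof.* Write $\hat b=b/r$. By (8), the risk is a constant plus $\mathbb E\mathcal L(b)$, where

$$\mathcal L(b)=\tfrac12v^2G(r/v)\,\hat b^\top S\hat b-vM(r/v)\,\hat b^\top Sq-\tfrac12v^2\phi(r)\operatorname{tr}S.$$

Its limit as $r\to\infty$ is

$$\mathcal L_\infty(b)=\tfrac12\bar G\,\hat b^\top S\hat b-\bar M\,\hat b^\top Sq,\qquad\bar G\asymp\ell^2,\quad\bar M\asymp\ell.$$

Lemma 1 gives $|G'|\le C\min\{\ell_0,\ell_0^3/\tau^2\}$ and $M'\le C\min\{1,\ell_0^2/\tau^2\}$. Integrating these from infinity bounds the distance of $G$ and $M$ from their limits. With $\Lambda=C\ell^2(1+\|q\|)$, we obtain

$$\|\nabla\mathcal L\|+\|\nabla\mathcal L_\infty\|\le\frac\Lambda r,\qquad\|\nabla^2\mathcal L_\infty\|\le\frac\Lambda{r^2},\qquad\|\nabla\mathcal L-\nabla\mathcal L_\infty\|\le\frac{\Lambda\ell}{r^2}.$$

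Let $b^0$ be obtained from $b$ by setting some coordinates to zero. On the segment between them the norm is at least $\|b^0\|$. Hence

$$\|\nabla\mathcal L(b)-\nabla\mathcal L_\infty(b^0)\|\le2\Lambda\min\Big\{\frac1{\|b^0\|},\frac{\ell+\|b-b^0\|}{\|b^0\|^2}\Big\}. \tag{14}$$

For (iii), take $b^0=(a_1q_1,0,0)$. Homogeneity gives $\partial_{b_1}\mathcal L_\infty(b^0)=0$. Bound the minimum in (14) by the geometric mean, and use $g_1=\mathbb E[q_1\partial_{b_1}\mathcal L]$. The remaining singularity $|q_1|^{-1/2}$ is integrable.

For (i), take $b^0=(a_1q_1,a_2q_2,0)$. By homogeneity, $\mathbb E\mathcal L_\infty(b^0)$ depends only on $(\sigma,s)$. Call it $F_\sigma(s)$. The claim follows from (14) and

$$\mathbb E\frac{(1+\|q\|)^3}{\|b^0\|^2}\le\frac C{|a_2|\max\{|a_1|,|a_2|\}}.$$

For $|a_1|\le|a_2|$, this bound holds because $\|q_2\|^{-2}$ is locally integrable in $\mathbb R^3$. Otherwise, integrate over $q_1$ first.

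For (ii), differentiation gives

$$F'_\sigma(s)=\Big(1-\frac1K\Big)\bar G\,sJ_4(s)-\bar M\Big(1-\frac{\sigma s}K\Big)J_3(s),\qquad J_k(s)=\mathbb E\frac{q_1^2\|q_2\|^2}{(s^2q_1^2+\|q_2\|^2)^{k/2}}.$$

The functions $J_3,J_4$ are positive and continuous. By dominated convergence, $sJ_k'(s)\to0$ as $s\to0$ for $k=3,4$. Taking logarithmic derivatives shows that

$$\frac{sJ_4(s)}{(1-\sigma s/K)J_3(s)}$$

is increasing and comparable to $s$ on $[0,s_*]$, for a universal $s_*\le1/2$. Since $\bar M/\bar G\asymp1/\ell$ is small, $F'_\sigma$ changes sign exactly once on $[-s_*,s_*]$. It does so from negative to positive, at a point $s_\sigma\asymp1/\ell$.

For $|s|\ge s_*$, rescaling $q_1$ gives $J_4\asymp|s|^{-3}$. Also $J_2\le3/s^2$, so $J_3\le\sqrt{J_2J_4}\le C|s|^{-5/2}$. If $|s|\le K^2$, it follows that $(1+|s|/K)J_3\le C/s^2$. Thus $sF'_\sigma(s)\ge(c\ell^2-C\ell)/|s|$, which proves (ii) for large $L$. ∎

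### E.2 The trap

Suppose $a_{3,T}\ge3/4$. We must show that $\|A_T\|\ge K\ell$. Put

$$\Phi_t=|\theta_{1,t}|+|\theta_{2,t}|,\qquad P=\max_{t\le T}\Phi_t,\qquad D=\min\{K,(1-\mu)^{-1}\}.$$

Both coordinates move by $\eta_t$, so $2\eta_t\le\Phi_t+\Phi_{t+1}\le2P$ for $t<T$. Hence $|\theta_{3,t}|\le TP$ for $t\le T$, and $TP\ge3\kappa_S/4$. The assumption on $K$ now gives

$$\ell+|a_{3,t}|\le\frac{3\ell TP}{\kappa_S}\le\frac{3c_0P}{DK^2}\qquad(t\le T). \tag{15}$$

Apply Lemma 5 with the nondecreasing weights

$$\omega_1(\theta)=\mathbf 1\{\theta>0\},\qquad\omega_2(\theta)=\frac{\mathbf 1\{\theta>P/K\}}{s_+}-\frac{\mathbf 1\{\theta<-P/K\}}{s_-}.$$

**Bounds on $\Gamma_t$.** Consider a time $t\le T$ with $\Phi_t\ge P/2$.

If $|\theta_2|\le P/K$, then $|a_1|\ge P/4$ and $\ell+|a_2|+|a_3|\le2P/K^2$. Lemma 6(iii) gives

$$\Gamma_t\le\frac{C\ell^2}{KP}. \tag{16}$$

If $|\theta_2|>P/K$, then $|s|\le K^2$. One of $|\theta_1|,|\theta_2|$ is at least $P/4$, so $|a_2|\max\{|a_1|,|a_2|\}\ge P^2/(16K^2)$. Lemma 6(i) and (15) give

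$$\Gamma_t\le-\Big(\frac s{s_\sigma}-\mathbf 1\{s>0\}\Big)\frac{F'_\sigma(s)}{|a_2|}+\frac{Cc_0\ell^3}{DP}. \tag{17}$$

By Lemma 6(ii), the first term is nonpositive. If also $|\theta_1|>P/K$, then $|s|\ge1$, and that term is at most $-c\ell^3/|a_1|\le-c\ell^3/P$.

**Starting the recursion.** Let $t_0\ge1$ be the first time with $\Phi_{t_0}=P$. The preceding step strictly increased $\Phi$, so neither modulus fell by the full stepsize. Each of $\theta_{1,t_0},\theta_{2,t_0}$ therefore has the sign of its last displacement. It follows that $\omega_j(\theta_{j,t_0})\,p_{j,t_0-1}\le0$ for $j=1,2$. Thus $V_{t_0}\le\Gamma_{t_0}$, whatever the earlier history.

**Induction.** Suppose $\Phi\ge P/2$ on $[t_0,t]$, where $t<T$.

If $\min\{|\theta_{1,t}|,|\theta_{2,t}|\}\le P/K$, the smaller modulus grows by at least $\eta_t-2P/K$. The other falls by at most $\eta_t$. So $\Phi_{t+1}\ge\Phi_t-2P/K$.

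Otherwise, unroll Lemma 5 from $t_0$. There are at most $T$ discount factors, each at most one, and their sum is at most $D$. By (16) and (17),

$$V_t\le-\frac{c\ell^3}P+\frac{Cc_0\ell^3}P+\frac{CT\ell^2}{KP}<0$$

for small $c_0$. So $\omega_j(\theta_{j,t})\,p_{j,t}<0$ for some $j\in\{1,2\}$. That coordinate moves away from zero, and $\Phi_{t+1}\ge\Phi_t$.

Each step thus loses at most $2P/K$, so $\Phi_{t+1}\ge(1-2c_0)P\ge P/2$. This closes the induction and gives $\Phi_T\ge P/2$. Finally,

$$\|A_T\|\ge\frac P{4K}\ge\frac{3\kappa_S}{16\,TK}\ge\frac{3K\ell}{16\,c_0}\ge K\ell.\qquad∎$$
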